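# ON THE LIMIT LAW OF THE STOCHASTIC SUBGRADIENT METHOD WITH SMALL CONSTANT STEPS ON GENERIC PIECEWISE LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many adaptive step-size rules wait until the constant-step process has reached its limit law. For a finite sum of piecewise linear convex functions, the usual contraction and minorization arguments for the existence of this law fail. Under nondegeneracy and Diophantine conditions, and for every sufficiently small step size, we prove that the limit law exists, is unique, has a density, and is approached at a polynomial but not a geometric rate. For median regression with $k$ parameters, almost every set of $N>3k$ observations and every sufficiently small step size, the Wasserstein distance to the limit after $n$ steps is $n^{-(N-k)/(2k)+o(1)}$.

## 1. INTRODUCTION AND BACKGROUND OF THE QUESTION

Let

$$h(x)=\sum_{i=1}^N p_if_i(x),\qquad x\in\mathbb R^k,$$

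where the $p_i>0$ are probabilities and each $f_i$ is the maximum of finitely many affine functions, its *pieces*. We assume that $h$ has a unique minimum point $x^*$. Let $g_i(x)$ be the gradient of the first piece of $f_i$ that is active at $x$. The stochastic subgradient method with step size $a$ is

$$X_{n+1}=X_n-aY_n,\qquad Y_n=g_{\xi_n}(X_n),\tag{1}$$

where the $\xi_n$ are independent with distribution $(p_i)$. We write $P_x^n$ for the law of $X_n$ when $X_0=x$.

Pflug (1983) proposed to keep $a$ fixed until the average of $Y_{n+1}'Y_n$ indicates stationarity, and then to reduce it. Chee and Toulis (2018) and Pesme et al. (2020) continued this approach. It presupposes that the process has a limit law and that time averages converge. In his Example 2.3, Pflug asked whether a limit law exists for the nonsmooth function $\alpha|x|$ with additive noise, and what it is.

That univariate recursion is an oscillating random walk in the sense of Kemperman (1974). Its stationary laws were studied by Borovkov (1980) and Vysotsky (2024) with one-dimensional methods. In several dimensions there are two main theories.

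(i) If the random maps contract, convergence in Wasserstein distance is geometric. See Dieuleveut et al. (2020) for smooth strongly convex problems and Zhang et al. (2024) for nonsmooth contractions.

(ii) Under a minorization condition, typically obtained from a density component of the noise, there is convergence in total variation. See Yu et al. (2020), Bianchi et al. (2022) and Merad and Gaïffas (2023).

In addition, Shirokoff and Zaleski (2024) treat finite sums of smooth separable functions.

None of these results applies to (1). Its maps are discontinuous piecewise translations, so two nearby points either keep their distance or are torn apart. Moreover, every $P^n_x$ has finite support. We shall see that the answer depends on the arithmetic of the gradients.

We use three subgroups $\Lambda\subset\Gamma\subset\Gamma^*$ of $\mathbb R^k$. Each is generated by differences of gradients of two pieces:

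- for $\Gamma^*$, any two pieces;
- for $\Gamma$, any two pieces active at $x^*$;
- for $\Lambda$, any two pieces of the same $f_i$ active at $x^*$.

Let $r$ and $r^*$ be the ranks of $\Gamma$ and $\Gamma^*$ as abelian groups, and put

$$\omega=(r-k)/k,\qquad \omega^*=(r^*-k)/k .$$

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^k$, and $|\gamma|$ for the Euclidean norm of the coordinates of $\gamma$ in a fixed basis of $\Gamma$. The *conical recursion* is obtained from (1) by deleting all pieces not active at $x^*$, moving $x^*$ to $0$ and setting $a=1$. A *word* is a finite sequence of indices, and it acts on $\mathbb R^k$ through the corresponding steps.

Our conditions are the following.

**(A)** $\Lambda$ is discrete.

**(B)** $r>3k$, and for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $\|\gamma\|\ge c_\varepsilon|\gamma|^{-\omega-\varepsilon}$ for all $\gamma\in\Gamma\setminus\{0\}$.

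**(C)** For the conical recursion there are an open convex cone $\mathcal C$ and an index set $I$ such that $g_i$ equals a constant $v_i$ on $\mathcal C$ for $i\in I$. The differences of these $v_i$ generate a dense subgroup of $\mathbb R^k$, and $-v_{i_0}\in\mathcal C$ for some $i_0\in I$. Every bounded set is mapped into $\mathcal C$ by some word.

Condition (C) holds with $\mathcal C=\mathbb R^k$ if the gradient differences of those $f_i$ that are differentiable at $x^*$ generate a dense group.

Under (A)–(C) and for small $a$, Theorem 5.2 shows that (1) has exactly one stationary law $\pi_a$ and that this law has a density. From every starting point,

$$c\,n^{-\omega^*/2}\le W_1(P_x^n,\pi_a)\le n^{-\omega/2+o(1)},\tag{2}$$

where $W_1$ is the Wasserstein distance. The exponent is thus exact when $r=r^*$. The total variation distance equals one for all $n$. We leave open the case $r\le3k$, the exact exponent when $r<r^*$, and large step sizes, except when every piece is active at $x^*$.

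Exponents of this form are known for ordinary random walks on tori (Hensley and Su 2004, Prescott and Su 2004). Sinai (1999) studied Diophantine walks on tori with smoothly varying transition probabilities. The conical recursion, taken modulo $\Lambda$, is an ordinary random walk. The recursion (1) in general has no such factor, because it also meets kinks away from $x^*$.

We therefore use the torus only to start an induction over scales, in the spirit of Bricmont and Kupiainen (1991). The induction carries two properties: the law of $X_n$ overlaps certain very small translates of itself, and it gives little mass to neighborhoods of hyperplanes. We also use the extraction of fair coin tosses from overlapping laws (Mineka 1973) and the idea of asymptotic coupling (Hairer et al. 2011).

## 2. EXAMPLES

Condition (B) holds for the group generated by almost any $r>3k$ vectors. Indeed, in a bounded set of $k\times r$ matrices $Z$, those with $\|Zm\|\le|m|^{-\omega-\varepsilon}$ have measure $O(|m|^{-r-k\varepsilon})$. This is summable over $m\in\mathbb Z^r\setminus\{0\}$, so the Borel–Cantelli lemma applies. The condition is unaffected by passing to a subgroup or supergroup of finite index. By Kronecker's theorem, almost any $k+1$ vectors generate a dense group.

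**2.1 Example** (Median and quantile regression). Let $\tau\in(0,1)$ be rational, $N>3k$, $p_i=1/N$ and

$$f_i(x)=\max\{\tau(y_i-z_i'x),\ (\tau-1)(y_i-z_i'x)\}.$$

The following statements hold for Lebesgue-almost all data $(z_i,y_i)_{i\le N}$.

The function $h$ is coercive, and at most $k$ residuals vanish at any point. At a minimum point, the sum of the gradients of the other $f_j$ lies in the span of the $z_i$ with zero residual. Outside a null set, this forces exactly $k$ zero residuals. Hence there are finitely many minimum points, and by convexity only one.

The corresponding $k$ vectors $z_i$ generate $\Lambda$, which gives (A). Both $\Gamma$ and $\Gamma^*$ have the same rational span as $z_1,\dots,z_N$. Hence $r=r^*=N$ and (B) holds. The other $N-k\ge k+2$ functions give (C). Thus, for small $a$,

$$W_1(P^n_x,\pi_a)=n^{-(N-k)/(2k)+o(1)} .$$

**2.2 Example** (Generic problems). Fix $N\ge2k+2$, the $p_i$, and the number of pieces of each $f_i$. Then (A)–(C) hold for almost every choice of the coefficients for which $h$ has a minimum.

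To see this, suppose that $m_i$ pieces of $f_i$ are active at a point. This imposes $\sum(m_i-1)$ generic affine equations, so $\sum(m_i-1)\le k$. As in Example 2.1, equality holds at a minimum point, this point is unique, and $\Lambda$ is a lattice. There are $N+k$ active pieces, so $\Gamma$ has $r=N+k-1>3k$ generic generators. At least $N-k\ge k+2$ functions are differentiable at $x^*$, which gives (C). The upper bound in (2) is $n^{-(N-1)/(2k)+o(1)}$.

**2.3 Example** (Pflug's recursion). Let

$$X_{n+1}=X_n-a\alpha\operatorname{sgn}X_n+aZ_n,\qquad \alpha>0,\quad \operatorname{sgn}0=1,$$

where $Z_n$ is symmetric with atoms $\pm z_1,\dots,\pm z_m$, $m\ge3$, and $\max|z_j|>\alpha$. Here $\Lambda=2\alpha\mathbb Z$. For almost all such atoms, $r=r^*=m+1$, (B) holds, and (C) holds with $\mathcal C=(0,\infty)$. Every piece is active at $0$. The rate is therefore $n^{-m/2+o(1)}$ for every $a>0$.

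**2.4 Example** (An arithmetic condition is needed). In Example 2.1 take $\tau=1/2$ and $z_i\in M^{-1}\mathbb Z^k$. Then $X_n$ is constant modulo $(a/2M)\mathbb Z^k$. Chains started at $0$ and $(a/4M)e_1$ stay at distance at least $a/4M$, so there is no common limit law. An intercept column causes the same obstruction in one coordinate.

If the $z_i$ are perturbed by less than $1/(8Mn)$, the two laws at time $n$ are still at distance at least $a/8M$. Now let $\varepsilon_n\to0$ be arbitrary. By Baire's theorem, for a residual set of designs,

$$\sup_{\|x\|,\|x'\|\le a}W_1(P^n_x,P^n_{x'})>a\varepsilon_n\quad\text{for infinitely many }n .$$

## 3. ESTIMATES AT A SINGLE SCALE

From now on (A)–(C) are assumed. We put $x^*=0$ and replace $X_n$ by $X_n/a$. The recursion then agrees with the conical one on a ball of radius $c/a$.

Let $\mathcal H$ be the union of the hyperplanes on which two pieces of one $f_i$ coincide. Their number $J$ and their normals do not depend on $a$. For a given index, the step taken at $x$ depends only on the position of $x$ relative to these hyperplanes.

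We use the following notation. The closed ball of radius $R$ about $0$ is $B_R$, and $H^\delta$ is the closed $\delta$-neighborhood of a set $H$. The translate of a law $\mu$ by $u$ is $\mu+u$, and $d(\mu,\nu)=\sup_D|\mu(D)-\nu(D)|$. Unless stated otherwise, constants and $o(1)$ terms depend only on the $f_i$ and $p_i$, and not on $a$ or $x$. A quantity is *negligible* if it decays faster than every power of the large parameter. Put

$$\beta=\min\{1/2,(\omega-2)/7\},\qquad Q=2\omega/\beta,\qquad \ell^+=\ell^{1+\beta}.$$

Since $h$ is polyhedral with a unique minimum, $h(x)-h(0)\ge c\|x\|$. Thus $\partial h(0)$ has interior points and $\Lambda$ is a lattice of rank $k$. Also, the mean of $\langle Y_n,X_n\rangle$ given $X_n$ is at least $c\|X_n\|$.

The steps are bounded. A Taylor expansion, as in Hajek (1982), therefore gives $E_xe^{t\|X_1\|}\le(1-ct)e^{t\|x\|}$ for small $t>0$ and $x$ outside a fixed ball. Hence there are $\theta<1$ and $V(x)=e^{\lambda\|x\|}$, with $1<e^\lambda\le2$, such that

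$$E_xV(X_n)^j\le\theta^nV(x)^j+C\qquad(1\le j\le Q),\tag{3}$$

$$E_x[V(X_n);\|X_n\|>L]\le\theta^nV(x)+Ce^{-\lambda L}.\tag{4}$$

For (4), split at the first entrance into the fixed ball and use (3) with $j=2$ afterwards.

The mass near hyperplanes is measured by

$$S(n,\delta)=\sup_{x,H}\ E_x[V(X_n);X_n\in H^\delta]/V(x),$$

where $H$ ranges over all hyperplanes. By (3), the Markov property and covering,

$$S\le C,\qquad S(n+m,\delta)\le CS(n,\delta),\qquad S(n,\delta')\le(1+\delta'/\delta)S(n,\delta).\tag{5}$$

We shall need one counting estimate. Suppose that a subset of a coset of $\Gamma$ has $|\cdot|$-diameter at most $L^{1+o(1)}$ and lies in a Euclidean ball of radius $\rho\ge L^{-\omega}$. By (B), its points are $L^{-\omega-o(1)}$-separated. Comparing volumes, the number of them within $L^{-\omega}$ of a hyperplane is at most

$$(\rho L^\omega)^{k-1}L^{o(1)}.\tag{6}$$

Identify $\Gamma$ with $\mathbb Z^r$, and let $Z:\mathbb R^r\to\mathbb R^k$ be the linear extension of its embedding. Define the norm

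$$N_\ell(v)=\max\{|v|/\ell,\ \ell^\omega\|Zv\|\}.$$

Note that $N_\ell\le\ell^\beta N_{\ell^+}$.

**3.1 Lemma.** There is a nondecreasing function $\psi(\ell)=\ell^{o(1)}$, with $\psi(\ell)\ge1+\log^2\ell$, such that for each $\ell\ge2$ the group $\Gamma$ has a basis $b_i=b_i(\ell)$ satisfying

$$N_\ell(b_i)\le\psi(\ell),\qquad \max_i|c_i|\le\psi(\ell)\,N_\ell\Big(\sum c_ib_i\Big)\quad(c\in\mathbb R^r).$$

*Proof.* The unit ball of $N_\ell$ has volume of order $\ell^{r-k}\ell^{-\omega k}=1$. By (B), the first successive minimum of $\mathbb Z^r$ is at least $\ell^{-o(1)}$.

We use two classical facts (Cassels 1959). The product of the successive minima and the volume is at most $2^r$. There is a basis whose norms are at most $r$ times the last minimum. Together they give $N_\ell(b_i)\le\ell^{o(1)}$.

Let $v=\sum c_ib_i\ne0$. The unit ball contains the cross-polytope with vertices $\pm v/N_\ell(v)$ and $\pm b_j/N_\ell(b_j)$, $j\ne i$. Comparing volumes gives $|c_i|\le CN_\ell(v)\prod_{j\ne i}N_\ell(b_j)$. ∎

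An integer $q$ and a number $\kappa\in(0,1/2]$ will be fixed in the next lemma. Call the scale $\ell$ *good*, with parameters $T\in[\ell^2,\ell^{2+\beta}]\cap\mathbb N$ and $A\in[1,\ell^\beta]$, if the following hold.

**(G1)** For all $\|x\|\le\ell$ and $i\le r$ there is a divisor $j$ of $q$ with $d(P_x^T,P_x^T+jb_i)\le1-\kappa$.

**(G2)** $S(T,\ell^{-\omega})\le A\ell^{-\omega}$.

**3.2 Lemma.** There are $q,\kappa,\ell_*$ with the following property. For every $L$, if $a$ is small enough, all scales in $[\ell_*,L]$ are good with $T=\lceil\ell^{2+\beta/2}\rceil$ and $A=\ell^\beta$.

*Proof.* For large $\ell$, starting points with $\|x\|>\ell$ satisfy the bound in (G2) by (3). Only paths in a bounded region remain. We may therefore work with the conical recursion and with $\|x\|\le\ell$.

Let $v_i$ be the gradient of a piece of $f_i$ active at $0$. Then

$$X_n\equiv x-\sum_i n_iv_i\pmod\Lambda,$$

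where the vector $(n_i)$ of index counts is multinomial. Two standard properties of this distribution are needed. Shifting it by an integer vector $m$ of sum zero changes it by at most $C|m|/\sqrt n$ in total variation. Its image under a linear map that has rank $s$ on the vectors of sum zero has atoms at most $Cn^{-s/2}$.

Consequently, the law of $X_n$ modulo $\Lambda$ has atoms at most $Cn^{-(r-k)/2}$. A shift by $\gamma\in\Gamma$ changes it by at most $C|\gamma|/\sqrt n$.

To prove (G1), let $\mu=P^T_x$. Let $D=O(R^k)$ bound the number of points of a coset of $\Lambda$ in $B_{R+1}$. By (3), we can fix $R$ so that $(D+1)\mu(B_R^c)\le1/4$ for all large $\ell$.

For $j=0,\dots,D$, let $\mu_j$ be the restriction of $\mu$ to $B_R$, translated by $jb_i$. We have $\|b_i\|\to0$ and $|b_i|/\sqrt T\to0$. For large $\ell$, the $\mu_j$ therefore live in $B_{R+1}$, and

$$\sum_F\min_j\mu_j(F)\ge1/2,$$

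where $F$ runs over the cosets of $\Lambda$.

In each coset, two of the $D+1$ measures have a common heaviest point. Both give it mass at least $\min_j\mu_j(F)/D$. Hence some pair $\mu_j,\mu_{j'}$ has common mass at least $\kappa=1/(D^2(D+1))$. This proves (G1) with $q=D!$.

To prove (G2), condition on $X_{T-n}$, where $n=\lceil\ell^2\rceil$. Outside an event of negligible probability, $\|X_T\|\le\psi(\ell)$ and the counts of the last $n$ indices are within $\ell\psi(\ell)$ of their means. Since $\Lambda$ is a lattice, the remaining values of $X_T$ form a set of $|\cdot|$-diameter at most $C\ell\psi(\ell)$. By (6),

$$P_x(X_T\in H^{\ell^{-\omega}})\le\ell^{-(r-k)+\omega(k-1)+o(1)}=\ell^{-\omega+o(1)}.$$

Hölder's inequality with exponent $Q$ and (3) bound the weighted probability by $\ell^{-\omega+\beta/2+o(1)}V(x)$. ∎

The next lemma controls the fragmentation of a small ball by the kinks. Let $F_m$ be the random map formed by $m$ steps, and put

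$$\mathcal D_m(y)=\{y+F_m(x)-x:\ \|x-y\|\le\rho\}.$$

This finite set records the translations applied to the fragments. Let

$$u_m=\sup_{y,H}\ \frac1{V(y)}\,E\sum_{z\in\mathcal D_m(y)\cap H^{2\rho}}V(z),\qquad B=4J3^J .$$

**3.3 Lemma.** For every integer $s_0\ge1$ there are $\rho_0\in(0,1]$ and $C$ with the following property. If $\rho\le\rho_0$ and

$$B\sum_{s=s_0}^nS(s,3\rho)\le1/2,\tag{7}$$

then $u_m\le C\,(S(T,3\rho)+2^{-m/T})$ for all $m\le n$ and all integers $T\ge1$.

*Proof.* The sums $v$ of fewer than $s_0$ gradients form a finite set. If $\rho_0$ is small, then for each kink hyperplane $H_0$ at most one of the distinct hyperplanes $H_0+v$ meets a given ball of radius $\rho$. These hyperplanes cut the ball into at most $3^J$ cells. The cells do not depend on the indices drawn, and each moves rigidly during the first $s_0$ steps.

Choose a point in each cell. The cell continues to move rigidly until the first time $s\ge s_0$ at which the path of this point lies in $\mathcal H^{2\rho}$. At that time, enclose the cell in the corresponding translate of the original ball and start again. Since $V$ changes by at most a factor $2$ over distance $1$, the Markov property gives

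$$u_m\le BS(m,3\rho)+B\sum_{s=s_0}^{m-1}S(s,3\rho)\,u_{m-s}.$$

Summing over $m$ and using (7), we get $\sum_{m\le n}u_m\le C$. For $m\ge T$, separate the terms with $s\ge T$ and use (5). This yields

$$u_m\le CS(T,3\rho)+\tfrac12\max_{m-T\le t<m}u_t .$$

Induction on $\lfloor m/T\rfloor$ completes the proof. ∎

At a good scale we can extract an independent random walk from the process. Put

$$K=\lceil\ell^{2\beta}\psi(\ell^+)^6\rceil,\qquad \bar T=(K+1)T,\qquad \Delta=qK\psi(\ell)\ell^{-\omega}.$$

For large $\ell$ we have $\Delta\le1$. Call a path of length $\bar T$ *clean* if it stays in $B_{\ell-1}\setminus\mathcal H^\Delta$ at all times $T\le t<\bar T$.

**3.4 Lemma.** Let $\ell$ be good and sufficiently large. For every $x$,

$$E_x[V(X_{\bar T});\text{not clean}]\le\ell^{-\beta/2}V(x).\tag{8}$$

Moreover, the chain can be constructed together with a σ-field $\mathcal G$, a $\mathcal G$-measurable point $U$ and a vector $W=\sum w_ib_i$ such that:

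(a) $X_{\bar T}=U+W$ on clean paths, $\|W\|\le\Delta$, and $EV(U)^2\le CV(x)^2$.

(b) Given $\mathcal G$, the $w_i$ are independent. Each is a sum of at most $K$ independent fair $\{0,1\}$-variables, multiplied by divisors of $q$.

(c) Outside a $\mathcal G$-event of probability at most $Ce^{-cK}$, each $w_i$ contains at least $cK$ terms with the same multiplier.

*Proof.* By (3)–(5), (G2) and a union bound, the left side of (8) is at most

$$C\bar T(A\Delta+\theta^T+e^{-\lambda\ell})V(x)\le\ell^{2+6\beta-\omega+o(1)}V(x).$$

Since $\omega\ge2+7\beta$, this proves (8).

Put $U_0=X_T$ and assign the $K$ remaining blocks of length $T$ cyclically to $b_1,\dots,b_r$.

Suppose that $\|U_t\|\le\ell$. Let $\mu=P^T_{U_t}$, and let $\eta=jb_i$ be the shift supplied by (G1) for the assigned basis vector. The measure $\nu(y)=\min\{\mu(y),\mu(y+\eta)\}$ has mass at least $\kappa$, and

$$\mu\ge\tfrac12\nu+\tfrac12(\nu+\eta).$$

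Hence $\mu$ is the law of $U_{t+1}+e_t\zeta_t\eta$, where $e_t\in\{0,1\}$ equals $1$ with probability at least $\kappa$, and $\zeta_t$ is a fair coin independent of $(U_{t+1},e_t)$. Draw the word of this block conditionally on its mapping $U_t$ to that point.

If $\|U_t\|>\ell$, draw the word freely and let $U_{t+1}$ be the image of $U_t$. Put $e_t=1$ and $\eta=b_i$, and take a new independent coin.

In both cases the word has the correct law given the past. We drive $X$ by these words. Let $\mathcal G$ be generated by the $U_t$ and $e_t$; it is independent of the coins. Put $U=U_K$, and let $W$ be the sum of the terms $e_t\zeta_t\eta$. Then (b) holds, and (c) follows from a binomial tail bound.

All partial sums of $W$ have norm at most $\Delta$. Points within $\Delta$ of a clean path take the same steps as that path. Induction over the blocks therefore gives $X_{\bar T}=U+W$ on clean paths. Finally, (3) gives $EV(U_{t+1})^2\le4\theta^TEV(U_t)^2+C$, which completes (a). ∎

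## 4. INDUCTION OVER SCALES

Let

$$\Gamma(\ell)=\{\gamma\in q\Gamma:\ N_\ell(\gamma)\le2rq\,\ell^\beta\psi(\ell^+)\}.$$

**4.1 Theorem.** For all sufficiently small $a$, every scale $\ell\ge\ell_*$ is good, with parameters $T(\ell)=\ell^{2+o(1)}$ and $A(\ell)=\ell^{o(1)}$ independent of $a$. For large $\ell$,

$$d(P_x^n,P_x^n+\gamma)\le C/\log\ell\tag{9}$$

whenever $\gamma\in\Gamma(\ell)$, $n\ge T(\ell^+)$ and $\|x\|\le\sqrt n$.

*Proof.* Suppose that all scales in $[\ell_*,\ell]$ are good, and let $T,A$ be the parameters of $\ell$. Put

$$M=\lceil\psi(\ell^+)\rceil,\qquad T^+=2M\bar T=\ell^{2\beta+o(1)}T.$$

We show that $\ell^+$ is good with parameters $T^+$ and $A^+=\ell^{o(1)}A$, provided that $\ell$ exceeds a constant $\ell_0$ independent of $a$. For large $\ell$, these parameters lie in the required ranges.

*Step 1: translations.* A symmetric binomial law with at least $cK$ trials has atoms at most $C/\sqrt K$. A unit shift changes it by at most $C/\sqrt K$ in total variation.

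By Lemma 3.1, the coordinates of $\gamma\in\Gamma(\ell)$ in the basis $b_i(\ell)$ are multiples of $q$ of size at most $C\ell^\beta\psi(\ell^+)^2$. Lemma 3.4 therefore gives, for every $y$,

$$d(P_y^{\bar T},P_y^{\bar T}+\gamma)\le2\ell^{-\beta/2}V(y)+Ce^{-cK}+C/\psi(\ell^+).$$

If $n\ge T^+$ and $\|x\|\le\sqrt n$, then $E_xV(X_{n-\bar T})\le C$. Averaging over $y=X_{n-\bar T}$ proves (9). Since $qb_i(\ell^+)\in\Gamma(\ell)$ and $\sqrt{T^+}\ge\ell^+$, we obtain (G1) at scale $\ell^+$.

*Step 2: fragmentation.* Put

$$\rho=r\sqrt K\,\psi(\ell)^2\ell^{-\omega}=\ell^{\beta-\omega+o(1)}.$$

For $s\ge\ell_*^{2+\beta}$, apply (G2) at the scale $\min\{\ell,s^{1/(2+\beta)}\}$. Together with (5), this gives

$$S(s,3\rho)\le Cs^{-(\omega-\beta)/(2+\beta)}+C\ell^\beta\rho .$$

The first term is summable in $s$. The second contributes at most $\ell^{2+5\beta-\omega+o(1)}=o(1)$ when summed up to $T^+$.

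We can thus fix $s_0$, independently of $\ell$ and $a$, so that (7) holds with $n=T^+$ for all large $\ell$. We then take $\ell$ so large that $\rho\le\rho_0$. Lemma 3.3 yields

$$u_m\le A\,\ell^{\beta-\omega+o(1)}\qquad(T^+/2\le m\le T^+).\tag{10}$$

*Step 3: hyperplanes.* Let $\delta=(\ell^+)^{-\omega}$. Divide the first $T^+/2$ steps into $M$ windows of length $\bar T$. By (8), the paths with no clean window contribute a negligible multiple of $V(x)$ to

$$E_x[V(X_{T^+});X_{T^+}\in H^\delta].$$

Fix one window and consider the paths on which it is clean. Its endpoint is $U+W$, and $m\ge T^+/2$ independent steps remain. We obtain an upper bound by starting these steps at $U+W$ and dropping the requirement of cleanness.

Call $W$ *typical* if $|w_i-E(w_i\mid\mathcal G)|\le\sqrt K\psi(\ell)$ for all $i$. By Hoeffding's inequality, the Cauchy–Schwarz inequality and Lemma 3.4(a), atypical values and the exceptional event in Lemma 3.4(c) contribute a negligible multiple of $V(x)$.

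Otherwise $U+W$ lies within $\rho$ of $y=U+E(W\mid\mathcal G)$. Given $\mathcal G$, its atoms are at most $CK^{-r/2}\le C\ell^{-\beta k(1+\omega)}$. Its typical values form a set of $|\cdot|$-diameter at most $(\ell^+)^{1+o(1)}$. Also $\rho/\delta=\ell^{\beta(1+\omega)+o(1)}$. By (6), the conditional probability that $W$ is typical and $U+W$ lies within $\delta$ of a given hyperplane is at most

$$\ell^{-\beta(1+\omega)+o(1)}.\tag{11}$$

Now condition also on the remaining $m$ indices. The final point is $z+(U+W-y)$ for some $z\in\mathcal D_m(y)$. It can lie in $H^\delta$ only if $z\in H^{2\rho}$, and for each such $z$ we can apply (11). By (10), the window contributes at most

$$A\,\ell^{\beta-\omega-\beta(1+\omega)+o(1)}V(x)=A\,\ell^{o(1)}\delta\,V(x).$$

Summing over the $M=\ell^{o(1)}$ windows proves (G2) at scale $\ell^+$.

*Step 4: conclusion.* With $\ell_0$ now fixed, choose $a$ so small that Lemma 3.2 covers $[\ell_*,\ell_0^+]$. Steps 1–3 then cover all larger scales.

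Passing from $\ell$ to $\ell^+$ multiplies $T(\ell)/\ell^2$ and $A(\ell)$ by $\ell^{o(1)}$. The logarithms of successive scales grow geometrically, so both quantities are $\ell^{o(1)}$. ∎

**4.2 Corollary.** Uniformly for small $a$ and all $\delta>0$,

$$S(n,\delta)\le n^{o(1)}(\delta+n^{-\omega/2}).\tag{12}$$

There is also a sequence $\delta_n=n^{-\omega/2+o(1)}$ with the following property. For every $\varepsilon>0$ there is $\delta_0>0$, independent of $a$, such that for large $n$ and every $\|u\|\le\delta_0$ some $\gamma\in\Gamma$ satisfies

$$\|u-\gamma\|\le\delta_n,\qquad \sup_{\|x\|\le\sqrt n}d(P^n_x,P^n_x+\gamma)\le\varepsilon .\tag{13}$$

*Proof.* Choose $L=n^{1/2-o(1)}$ with $T(\ell)\le n$ for all $\ell\le L$. Then (G2) at scale $L$ and (5) give (12).

Let $\ell_\varepsilon$ be large. Choose scales $\ell_1<\dots<\ell_m=L$ with $\ell_{j+1}=\ell_j^+$ and $\ell_1\in[\ell_\varepsilon,\ell_\varepsilon^+)$. Let $v$ be the shortest solution of $Zv=u$. If $\delta_0$ is small, then $N_{\ell_1}(v)\le1$.

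Put $\gamma_1=0$. For $j>1$, obtain $\gamma_j$ by rounding the coordinates of $v$ in the basis $b_i(\ell_j)$ to multiples of $q$. Then

$$N_{\ell_j}(v-\gamma_j)\le rq\,\psi(\ell_j),$$

so $\gamma_{j+1}-\gamma_j\in\Gamma(\ell_j)$. By (9), the shift $\gamma_m$ changes $P^n_x$ by at most $\sum_jC/\log\ell_j\le C'/\log\ell_\varepsilon\le\varepsilon$. Finally, $\|u-\gamma_m\|\le rq\,\psi(L)L^{-\omega}=:\delta_n$. ∎

## 5. THE LIMIT LAW

By (13), two laws that overlap at the fixed resolution $\delta_0$ also overlap at the much finer resolution $\delta_n$. Condition (C) supplies the first overlap.

**5.1 Lemma.** There are $\kappa_0>0$ and $\delta_n'=n^{-\omega/2+o(1)}$ such that, for small $a$, large $n$ and $\|x\|,\|x'\|\le n^{1/3}$, the laws $P^n_x$ and $P^n_{x'}$ have a coupling with

$$P(\|X_n-X_n'\|\le\delta'_n)\ge\kappa_0 .$$

*Proof.* Fix a large $R$. By (C), some word followed by repetitions of $i_0$ maps $B_R$ into a compact set $\mathcal K$ with $\mathcal K^3\subset\mathcal C$. By (3), the conical recursion started in $B_R$ therefore lies in $\mathcal K$ with probability at least $c$ at every large time.

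Since $\Gamma$ is dense, the random walk on $\mathbb R^k/\Lambda$ converges weakly to the uniform law. Given $\delta_0\le1$, let $\sigma$ be uniform on $B_{\delta_0/2}$. For a sufficiently large time $n_1$, the law of the conical recursion convolved with $\sigma$ then has density at most $C$. Here $c$ and $C$ do not depend on $\delta_0$.

Let $\mu=P_x^n$ and $\mu'=P^n_{x'}$, with $n$ large and $\|x\|,\|x'\|\le\sqrt n$. At time $n-n_1$, each chain is in $B_R$ with probability at least $1/2$. If $a$ is small, it then follows the conical recursion for $n_1$ steps. Hence $\mu*\sigma$ and $\mu'*\sigma$ dominate densities $f,f'\le C$ of mass at least $c/2$, supported in $\mathcal K^1$. Now

$$\iint\min\{f(y),f'(y+u)\}\,dy\,du\ge c^2/(4C).$$

So the inner integral is at least $c_1>0$ for some $u$ in a fixed ball, and $c_1$ does not depend on $\delta_0$. We choose $\delta_0$ from Corollary 4.2 with $\varepsilon=c_1/4$, and then $n_1$.

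By (C), there is a finite family of pairs of words over $I$, all of one length, whose displacements $t,t'$ have differences $t-t'$ that are $\delta_0/2$-dense in this ball. After enough repetitions of $i_0$ are prefixed, the words act on $\mathcal K^3$ as translations. For small $a$, they do so for the true recursion too. Choose a pair with $t-t'=u+e$ and $\|e\|\le\delta_0/2$.

We can couple $G\sim\mu*\sigma$ and $G'\sim(\mu'*\sigma)+e$ so that, with probability at least $c_1$, both lie in $\mathcal K^2$ and $G+t=G'+t'$. By (13), we can adjoin $X\sim\mu$ and $X'\sim\mu'$ with

$$P(\|X-G\|>\delta_n)\le c_1/4,\qquad P(\|X'-G'\|>\delta_n)\le c_1/4 .$$

With probability at least $c_1/2$, the chosen words therefore map $X$ and $X'$ to points at distance at most $2\delta_n$. These words are drawn next with a probability bounded below. Absorbing their fixed length into $n$ proves the lemma. ∎

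We state the main result in the original variables. A polyhedron is a finite intersection of open or closed half-spaces.

**5.2 Theorem.** Let $h$ have a unique minimum point $x^*$, and assume (A)–(C). There is $a_0>0$ such that the following hold for $0<a<a_0$. If every piece is active at $x^*$, one may take $a_0=\infty$.

(a) The recursion (1) has exactly one stationary law $\pi_a$, and $\pi_a$ has a density.

(b) For every $\varepsilon>0$, every $x$ and all $n\ge1+C\|x-x^*\|/a$,

$$W_1(P_x^n,\pi_a)\le C_\varepsilon\,a\,n^{-(r-k)/(2k)+\varepsilon},$$

with constants independent of $a$ and $x$. For fixed $x$ and every polyhedron $D$,

$$|P^n_x(D)-\pi_a(D)|\le n^{-(r-k)/(2k)+o(1)}.$$

(c) For every $j$ and every real function $\Psi$, the averages of $\Psi(Y_t,\dots,Y_{t+j})$ over $t<n$ converge to their stationary expectation from every starting point. The convergence is almost sure, with mean square error $O(1/n)$. This applies in particular to $Y_{t+1}'Y_t$.

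(d) For every $x$ there is $c=c(a,x)>0$ such that, for all $n\ge1$,

$$W_1(P_x^n,\pi_a)\ge c\,n^{-(r^*-k)/(2k)}.$$

*Proof.* We continue in the rescaled variables. If every piece is active at $x^*$, the rescaled recursion does not depend on $a$, so no restriction on $a$ is needed.

*Comparison of two starting points.* Let $\Phi$ be either the class of 1-Lipschitz functions or the indicator of one polyhedron. In the second case, add its bounding hyperplanes to $\mathcal H$ and allow the constants to depend on their number. Put

$$D_n=\sup_{\varphi\in\Phi}\ \sup_{x,x'}\frac{|E_x\varphi(X_n)-E_{x'}\varphi(X_n)|}{V(x)+V(x')}.$$

By (3), $D_n\le C$. Pairs with $\max(\|x\|,\|x'\|)>n$ give a negligible ratio, so we consider only the other pairs.

Let $M=\lfloor\log^2n\rfloor$, $m=\lfloor n/M\rfloor$ and $\delta=\delta_m'$. Make up to $M$ successive attempts of length $m$ to bring the two chains within distance $\delta$. Use Lemma 5.1 whenever both chains begin the attempt in $B_{m^{1/3}}$, and an arbitrary coupling otherwise. All attempts fail with probability at most

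$$(1-\kappa_0)^M+CMe^{-\lambda m^{1/3}}(V(x)+V(x')).$$

Since $|\varphi(X_n)-\varphi(X_n')|\le Cn$, this event contributes negligibly to $D_n$.

After the first success, drive both chains by the same indices. Their difference remains constant until the first time $t$, at or after the success, at which $X_t\in\mathcal H^\delta$. If $t>n$, the final values of $\varphi$ differ by at most $\delta$. If $t\le n$, their conditional expectations at time $t$ differ by at most $3V(X_t)D_{n-t}$.

Necessarily $t\ge m$. By (5) and (12),

$$E_x[V(X_t);X_t\in\mathcal H^\delta]\le n^{-\omega/2+o(1)}V(x)$$

for each fixed $t\ge m$. Consequently,

$$D_n\le\varepsilon_n\Big(1+\sum_{s<n}D_s\Big),\qquad \varepsilon_n=n^{-\omega/2+o(1)}.$$

Since $\omega>2$, the product $\prod(1+\varepsilon_n)$ converges. Thus $\sum D_s<\infty$, and

$$D_n\le n^{-\omega/2+o(1)}.\tag{14}$$

*Parts (a) and (b).* By (3) and (14), the sequence $P^n_x$ is Cauchy in $W_1$. Its limit $\pi$ does not depend on $x$, and $\int V\,d\pi\le C$.

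By (5) and (12), $\pi$ gives no mass to hyperplanes. The one-step maps are continuous outside $\mathcal H$, so $\pi$ is stationary. Convergence from every starting point implies uniqueness.

Integrating (14) over $x'\sim\pi$ gives both estimates in (b), with a factor $CV(x)$. For $n\ge1+C\|x\|$, this factor is removed by first running $\lfloor n/2\rfloor$ steps and using (3).

Now let $n\to\infty$ in (13). Total variation is lower semicontinuous under weak convergence, so $d(\pi,\pi+u)\le\varepsilon$ for $\|u\|\le\delta_0$. Hence $\pi$ is the limit in total variation of its convolutions with uniform laws on small balls. It therefore has a density.

*Part (c).* The variables $\Psi_t=\Psi(Y_t,\dots,Y_{t+j})$ take finitely many values. The conditional expectation of $\Psi_t$ given $X_t$ is a finite linear combination of indicators of polyhedra. Let $\bar\Psi$ be the stationary mean. By (3) and (14), for fixed $x$,

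$$|E_x(\Psi_t-\bar\Psi)(\Psi_{t+s}-\bar\Psi)|\le s^{-\omega/2+o(1)}$$

uniformly in $t$. This is summable in $s$, which gives the mean square bound. The Borel–Cantelli lemma gives almost sure convergence along the squares, and boundedness extends it to all $n$.

*Part (d).* Fix a basis of $\Gamma^*$ and the gradient $v$ of one piece. Apply (c) to the integer coordinates of $Y_t-v$. Together with (3), this shows that, with probability at least $1/2$, the point $X_n$ lies in a fixed ball and the coordinates of $X_n-x+nv$ lie within $C\sqrt n$ of a deterministic vector.

Some $k$ of the basis vectors are linearly independent in $\mathbb R^k$. Once the other $r^*-k$ coordinates are fixed, only boundedly many choices of these $k$ coordinates put $X_n$ in the ball. Hence half the mass of $P_x^n$ is carried by at most $Cn^{(r^*-k)/2}$ points.

The balls of radius $c\,n^{-\omega^*/2}$ about these points have total volume at most $Cc^k$. Since $\pi$ has a density, their union has $\pi$-measure at most $1/4$ if $c$ is small. Every coupling of $P_x^n$ and $\pi$ must then move mass at least $1/4$ by at least this radius. ∎
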